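\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prp}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{Rmk}{Remark}

\title{A short route to the spectrum of Hebbian-like neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the dreaming coupling matrix $\bb J(t)$ of a Hopfield network, built either on
random patterns or on $M$ noisy examples of each pattern, with or without labels. Its limiting
eigenvalue distribution was found by Agliari, Fachechi and Luongo. We give a short proof of
their theorem that covers the three settings together and follows a single real number, the
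trace of $(\bb 1+s\bb J(0))^{-1}$. The proof uses no differential equation and no complex
analysis, and it does not assume the Marchenko--Pastur law. Convergence is obtained almost
surely, for all dreaming times at once, and however slowly $M$ grows with the network size.
\end{abstract}

\section{Introduction}

In the Hopfield model of associative memory \cite{Hopfield}, a family of $P$ binary patterns is
written into the couplings among $N$ neurons. With Hebb's rule, retrieval survives only up to a
load $P/N\approx0.14$ \cite{AGS}, and this limitation has prompted many revisions of the rule.
One of them, the dreaming kernel \cite{FAB}, depends on a time $t\ge0$ and connects the Hebbian
matrix ($t=0$) to the projector on the span of the patterns ($t\to\infty$) \cite{KS}. In another
line of research the patterns are hidden, and the couplings are built on corrupted examples,
whose class may be known (supervised setting) or unknown (unsupervised setting)
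\cite{Fontanari,AABD}.

\medskip
Agliari, Fachechi and Luongo \cite[Thm.~1]{AFL} combined these two themes. They showed that, for
large networks and large datasets, the spectrum of the dreaming kernel is an explicit
deformation of the Marchenko--Pastur law \cite{MP}. Their proof derives a matrix differential
equation in $t$, differentiates the eigenvalue problem along it, and integrates the resulting
flow of the eigenvalues. The initial condition is then found one setting at a time, by sending
the number $M$ of examples per class to infinity at fixed $N$ and quoting the Marchenko--Pastur
theorem. Later studies address finite $M$. In \cite{AFL2} the supervised spectrum is again
deduced from that theorem, and the unsupervised one is estimated by an approximate
factorization. In \cite{ADFV} the unsupervised spectrum is computed with replicas, the
dependence on $t$ being taken from \cite{AFL}. As for the Marchenko--Pastur theorem itself, the
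shortest proof we know is Yaskov's \cite{Yaskov}, a streamlined form of the complex resolvent
method \cite{MP,SB}.

\medskip
Here we prove the whole of \cite[Thm.~1]{AFL} more simply. A one-line matrix identity replaces
the flow in $t$, and shows that the dreaming kernel is an affine function of the resolvent of the
Hebbian matrix at a \emph{real} point. One variance bound handles the three settings. Finally, on
the real axis the trace of the resolvent approximately solves an equation whose left-hand side
has slope at least one, so it is automatically close to the exact solution. Besides elementary
linear algebra and probability, we rely only on the Stone--Weierstrass theorem and, to pass from
convergence in mean to almost sure convergence, on the bounded differences inequality.

The single ingredients have earlier sources. The statement, and the reduction to a shifted
Hebbian matrix of the hidden patterns, are from \cite{AFL}; Frobenius distances similar to ours
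are computed in \cite{AFL2}. The matrix identity is the push-through identity \cite{HS}, familiar
from ridge regression, whose link with dreaming is described in \cite{AAAF}. The removal of one
pattern at a time follows \cite{SB,Yaskov}, and real resolvent parameters have been used in this
context before, see e.g.\ \cite{Yaskov2}. Concentration through a rank bound is as in \cite{GL}.

\medskip
We first fix the model (Sec.~\ref{sec:framework}) and state two lemmas and the theorem
(Sec.~\ref{sec:results}). We then draw a consequence for finite datasets (Sec.~\ref{sec:finite})
and compare the argument with the earlier ones (Sec.~\ref{sec:discussion}). All proofs are in the
Appendices.

\section{The framework: datasets, couplings and traces}\label{sec:framework}

Let $\zeta_i^\mu$ and $\chi_i^{\mu,A}$, for $i\le N$, $\mu\le P$ and $A\le M$, be independent
$\pm1$ variables with $\E\zeta_i^\mu=0$ and $\E\chi_i^{\mu,A}=r\in[-1,1]$. The column vectors
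$\bb\zeta^\mu$ are the ground patterns, and $\chi_i^{\mu,A}\zeta_i^\mu$ is the $i$-th entry of
the $A$-th example of class $\mu$. We put $\bar\chi_i^\mu=\frac1M\sum_A\chi_i^{\mu,A}$ and
$\alpha_N=P/N$. Each setting is specified by a data matrix $\bb X$ with $N$ columns and by a
normalization $D_N$. The table also lists a scale $\sigma^2$ and a shift $\kappa_N$ for later use.
\[
\begin{array}{l|l|c|c|c}
\text{setting}&\text{data matrix}&D_N&\sigma^2&\kappa_N\\ \hline
\text{a) basic storing}&X_{\mu i}=\zeta_i^\mu&N&1&0\\[2pt]
\text{b) supervised}&X_{\mu i}=\bar\chi_i^\mu\zeta_i^\mu&N&r^2&0\\[2pt]
\text{c) unsupervised}&X_{(\mu,A),i}=\chi_i^{\mu,A}\zeta_i^\mu&NM&r^2&\alpha_N(1-r^2)
\end{array}
\]
As in \cite{AFL}, the coupling matrix at dreaming time $t\ge0$ is
\begin{equation}\label{eq:J}
\bb J(t)=\frac{1+t}{D_N}\,\bb X^T(\bb 1+t\bb C)^{-1}\bb X,
\qquad \bb C=\frac1{D_N}\bb X\bb X^T .
\end{equation}
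We write $\bb J^0=\bb J(0)=\bb X^T\bb X/D_N$. The empirical spectral distribution $\mu_N^t$ gives
mass $1/N$ to each eigenvalue of $\bb J(t)$, counted with multiplicity. We shall compare
$\bb J^0$ with the noiseless matrix
\begin{equation}\label{eq:H}
\bb H=\kappa_N\bb 1+\sigma^2\bb W,
\qquad \bb W=\frac1N\sum_{\mu=1}^P\bb\zeta^\mu(\bb\zeta^\mu)^T .
\end{equation}
The comparison is made through the following quantity, defined for $s>0$ and for any real
symmetric positive semidefinite $N\times N$ matrix $\bb A$:
\[
g_s(\bb A)=\frac1N\Tr h_s(\bb A),\qquad h_s(x)=\frac1{1+sx}.
\]

\begin{Rmk}\label{rem:infty}
At fixed $N$ and $P$, the strong law of large numbers gives $\bar\chi_i^\mu\to r$ and, for
$i\ne j$, $\frac1M\sum_A\chi_i^{\mu,A}\chi_j^{\mu,A}\to r^2$. Hence $\bb J^0\to\bb H$ almost surely
as $M\to\infty$. We therefore allow the value $M=\infty$, for which $\bb J^0=\bb H$ and $\bb J(t)$
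is the corresponding limit, namely $f_t(\bb H)$ by Lemma~\ref{lem:1} below.
\end{Rmk}

\section{Algebraic and spectral properties of the couplings}\label{sec:results}

\begin{Def}[Thermodynamic and big-data limit]\label{def:limit}
We let $N\to\infty$ along arbitrary sequences $P=P(N)$ and $M=M(N)\in\mathbb N\cup\{\infty\}$ such
that $\alpha_N\to\alpha\in(0,1]$ and $M\to\infty$. We set $\kappa=\lim\kappa_N$, so that $\kappa=0$
in settings a), b) and $\kappa=\alpha(1-r^2)$ in setting c).
\end{Def}

The choice $M\equiv\infty$ is the order of limits used in the proof in \cite{AFL}. Nothing is
assumed about the joint law of the data for different $N$. We begin with three facts that hold at
finite size.

\begin{Lem}\label{lem:1}
For all $N,P,M$, and in each setting:
\begin{enumerate}
\item for $t\ge0$ we have $\bb J(t)=f_t(\bb J^0)$, where $f_t(x)=\dfrac{(1+t)x}{1+tx}$;
\item $\displaystyle\frac1N\,\E\lVert\bb J^0-\bb H\rVert_F^2\le\frac{4\alpha_N(1+\alpha_N)}{M}$,
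where $\lVert\cdot\rVert_F$ is the Frobenius norm;
\item for $s>0$ and positive semidefinite $\bb A,\bb B$,
\[
|g_s(\bb A)-g_s(\bb B)|\le
\min\Big\{\frac{\rank(\bb A-\bb B)}{N},\ \frac{s\lVert\bb A-\bb B\rVert_F}{\sqrt N}\Big\}.
\]
\end{enumerate}
\end{Lem}

See App.~\ref{app:A} for the proof. The first point removes the dreaming time and the second
removes the noise, so only $g_s(\bb W)$ remains to be computed.

\begin{Lem}\label{lem:2}
For $0<\alpha\le1$, let
\[
\nu(dx)=(1-\alpha)\,\delta_0(dx)+\frac{\sqrt{4\alpha-(x-1-\alpha)^2}}{2\pi x}\,dx ,
\]
with the density restricted to $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$. Then $\nu$ is a
probability measure and, for $s>0$,
\[
\E\Big|g_s(\bb W)-\int h_s\,d\nu\Big|\le|\alpha_N-\alpha|+\frac{3s\alpha_N}{\sqrt N}.
\]
\end{Lem}

This is proved in App.~\ref{app:B}. We can now state the theorem of \cite{AFL}. The parameters
called $\delta$ and $\lambda^0_{\rm peak}$ there are both equal to our $\kappa$.

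\begin{Thm}\label{thm:1}
Let $r\neq0$. In each of the three settings, and in the limit of Def.~\ref{def:limit}, both
statements below are true with probability one.
\begin{enumerate}
\item The measures $\mu_N^0$ converge weakly to $\mu^0=(1-\alpha)\delta_\kappa+\alpha\mu_{\rm MP}$.
Here $\lambda^0_\pm=\sigma^2(1\pm\sqrt\alpha)^2+\kappa$ and, on $[\lambda_-^0,\lambda_+^0]$,
\begin{equation}\label{eq:MP}
d\mu_{\rm MP}(\lambda)=\frac1{2\pi\sigma^2}
\frac{\sqrt{(\lambda_+^0-\lambda)(\lambda-\lambda_-^0)}}{\alpha(\lambda-\kappa)}\,d\lambda .
\end{equation}
\item For every $t\ge0$, the measures $\mu_N^t$ converge weakly to $\mu^t=\mu^0\circ f_t^{-1}$,
where $f_t^{-1}(\lambda)=\lambda/[1+t(1-\lambda)]$. Explicitly,
$\mu^t=(1-\alpha)\delta_{f_t(\kappa)}+\alpha\mu^t_{\rm bulk}$, where
$\lambda_\pm=f_t(\lambda_\pm^0)$ and, on $[\lambda_-,\lambda_+]$,
\begin{equation}\label{eq:bulk}
d\mu^t_{\rm bulk}(\lambda)=\frac{1+t}{2\pi\sigma^2}\,
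\frac{\sqrt{(1+t\lambda_-^0)(1+t\lambda_+^0)}}{[1+t(1-\lambda)]^2}\,
\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}
{\alpha[(1+t\kappa)\lambda-(1+t)\kappa]}\,d\lambda .
\end{equation}
\end{enumerate}
\end{Thm}

App.~\ref{app:C} deduces the theorem from the two lemmas.

\begin{Rmk}
The condition $r\ne0$ is needed only for the densities to make sense. If $r=0$ in setting b) or
c), then $\bb H=\kappa_N\bb 1$, and the same proof, without Lemma~\ref{lem:2}, gives
$\mu_N^t\to\delta_{f_t(\kappa)}$.
\end{Rmk}

\section{The estimates at work: an application to finite datasets}\label{sec:finite}

The formulas for $M=\infty$ are compared in \cite{AFL} with simulations that include datasets
with $M$ much smaller than $N$. The next bound, which is not needed for Thm.~\ref{thm:1},
supports this practice.

\begin{Prp}\label{prop:1}
For all $N,P,M$ and $t\ge0$,
\[
\frac1N\,\E\lVert\bb J(t)-f_t(\bb H)\rVert_F^2\le\frac{4(1+t)^2\alpha_N(1+\alpha_N)}{M}.
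\]
\end{Prp}

The proof is in App.~\ref{app:D}. Thus, at given load and dreaming time, the number of examples
per class needed to approach the big-data couplings in this norm does not grow with $N$.

\section{Discussion of the proof}\label{sec:discussion}

Compared with \cite{AFL}, the two differential equations, the differentiation of eigenvectors and
the three separate limit computations have disappeared. Multiplicities of eigenvalues never
enter. A reader who takes the Marchenko--Pastur theorem for granted, as is done there, may also
skip App.~\ref{app:B}: that theorem gives $\E|g_s(\bb W)-\int h_s\,d\nu|\to0$ by bounded
convergence, and App.~\ref{app:C} needs nothing more.

Compared with \cite{Yaskov}, which covers far more general vectors, App.~\ref{app:B} needs no
bounds on imaginary parts, no choice between complex roots, and no martingale estimate to close
the equation for the trace. Positivity and monotonicity take their place, sample by sample. The
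transform of the limit law and the passage to weak convergence, both quoted in \cite{Yaskov}, are
proved here in a few lines each.

The quantity that we follow also has a meaning for the network. By Lemma~\ref{lem:1}, for $t>0$,
\[
\frac1N\sum_iJ_{ii}(t)=\frac{1+t}{t}\,\big[1-g_t(\bb J^0)\big].
\]
The proof therefore computes the mean self-coupling as a function of the dreaming time, and this
one curve determines the spectrum at every time.

\appendix

\section{Proof of Lemma \ref{lem:1}}\label{app:A}

\begin{enumerate}
\item We have $(\bb 1+t\bb C)\bb X=\bb X(\bb 1+t\bb J^0)$. Hence
$(\bb 1+t\bb C)^{-1}\bb X=\bb X(\bb 1+t\bb J^0)^{-1}$, and \eqref{eq:J} becomes
$\bb J(t)=(1+t)\bb J^0(\bb 1+t\bb J^0)^{-1}$.

\item Put $\bb\Delta=\bb J^0-\bb H$. It vanishes in setting a) and for $M=\infty$. Otherwise
$\Delta_{ij}=\frac1N\sum_\mu\zeta_i^\mu\zeta_j^\mu e_{ij}^\mu$, with
\[
\text{b)}\quad e_{ij}^\mu=\bar\chi_i^\mu\bar\chi_j^\mu-r^2,
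\qquad\qquad
\text{c)}\quad e_{ij}^\mu=\frac1M\sum_A\chi_i^{\mu,A}\chi_j^{\mu,A}-r^2\ \ (i\ne j),
\quad e_{ii}^\mu=0 .
\]
An average of $M$ independent signs has variance at most $1/M$, and in b) we have
$|e_{ij}^\mu|\le|\bar\chi_i^\mu-r|+|\bar\chi_j^\mu-r|$. So $\E(e_{ij}^\mu)^2\le4/M$ in both cases.
For $i\ne j$ the $P$ signs $\zeta_i^\mu\zeta_j^\mu$ are centered, mutually independent and
independent of the noise, whence $\E\Delta_{ij}^2\le4\alpha_N/(NM)$. On the diagonal,
Cauchy--Schwarz gives $\E\Delta_{ii}^2\le4\alpha_N^2/M$. Summing over $i,j$ proves the claim.

\item Put $\bb Q=h_s(\bb A)-h_s(\bb B)=s\,h_s(\bb A)(\bb B-\bb A)h_s(\bb B)$. Both $h_s(\bb A)$ and
$h_s(\bb B)$ lie between $\bb 0$ and $\bb 1$. Thus the eigenvalues of $\bb Q$ are in $[-1,1]$, and
at most $\rank(\bb A-\bb B)$ of them are nonzero. This is the first bound. The second follows from
$|\Tr\bb Q|\le\sqrt N\lVert\bb Q\rVert_F\le s\sqrt N\lVert\bb A-\bb B\rVert_F$. \qed
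\end{enumerate}

\section{Proof of Lemma \ref{lem:2}}\label{app:B}

Write $g=g_s(\bb W)$, $\gamma=\int h_s\,d\nu$ and $\psi(x)=sx/(1+sx)$. On $[0,\infty)$ the function
$\psi$ is increasing, $s$-Lipschitz and bounded by $1$. We show that $\gamma$ solves
$x+\alpha\psi(x)=1$ exactly and that $g$ solves it approximately.

\medskip\noindent\emph{The equation for $\gamma$.}
Put $R=2\sqrt\alpha$ and $c=1+\alpha+1/s>R$. The substitution $x=1+\alpha+R\cos\theta$, together
with $\int_0^\pi(c+R\cos\theta)^{-1}d\theta=\pi/\sqrt{c^2-R^2}$, gives
\begin{align*}
u:=\int\psi\,d\nu
&=\frac1{2\pi}\int_0^\pi\frac{R^2\sin^2\theta}{c+R\cos\theta}\,d\theta\\
&=\frac1{2\pi}\int_0^\pi\Big(c-R\cos\theta-\frac{c^2-R^2}{c+R\cos\theta}\Big)d\theta
=\frac{c-\sqrt{c^2-4\alpha}}2 .
\end{align*}
Letting $s\to\infty$ shows that the density has mass $\alpha$. So $\nu$ is a probability measure
and $\gamma=1-u$. The relation $u^2-cu+\alpha=0$ reads $u=s\gamma(\alpha-u)$, that is,
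$u=\alpha\psi(\gamma)$. Therefore
\begin{equation}\label{eq:gamma}
\gamma+\alpha\psi(\gamma)=1 .
\end{equation}

\noindent\emph{The equation for $g$.}
Let $\bb W_\mu$ be $\bb W$ with the $\mu$-th term of \eqref{eq:H} deleted, and set
\[
\bb G=h_s(\bb W),\qquad \bb G_\mu=h_s(\bb W_\mu),\qquad
q_\mu=\frac1N(\bb\zeta^\mu)^T\bb G_\mu\bb\zeta^\mu\ge0 .
\]
From $(\bb 1+s\bb W)\bb G_\mu\bb\zeta^\mu=(1+sq_\mu)\bb\zeta^\mu$ we get
$\bb G\bb\zeta^\mu=\bb G_\mu\bb\zeta^\mu/(1+sq_\mu)$. Taking the trace of
$\bb G+s\bb G\bb W=\bb 1$ and dividing by $N$ then yields
\begin{equation}\label{eq:g}
g+\frac1N\sum_{\mu=1}^P\psi(q_\mu)=1 .
\end{equation}
Since $(\zeta_i^\mu)^2=1$,
\[
q_\mu-g_s(\bb W_\mu)=\frac2N\sum_{i<j}(\bb G_\mu)_{ij}\,\zeta_i^\mu\zeta_j^\mu .
\]
The products $\zeta_i^\mu\zeta_j^\mu$, $i<j$, are orthonormal and independent of $\bb G_\mu$. So
the right-hand side has second moment at most $2N^{-2}\,\E\lVert\bb G_\mu\rVert_F^2\le2/N$. Also
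$|g_s(\bb W_\mu)-g|\le1/N$ by the rank bound of Lemma~\ref{lem:1}. Hence
\begin{equation}\label{eq:q}
\E|q_\mu-g|\le3/\sqrt N .
\end{equation}

\noindent\emph{Comparison.}
Using first that $\psi$ is increasing, and then \eqref{eq:gamma} and \eqref{eq:g},
\begin{align*}
|g-\gamma|\le\big|g+\alpha\psi(g)-\gamma-\alpha\psi(\gamma)\big|
&=\Big|\alpha\psi(g)-\frac1N\sum_\mu\psi(q_\mu)\Big|\\
&\le|\alpha_N-\alpha|+\frac sN\sum_\mu|q_\mu-g| .
\end{align*}
Take expectations and apply \eqref{eq:q}. \qed

\section{Proof of Theorem \ref{thm:1}}\label{app:C}

\begin{enumerate}
\item \emph{The trace converges in mean.} The measure $\mu^0$ is the image of $\nu$ under
$x\mapsto\kappa+\sigma^2x$, and
\[
h_s(\kappa+\sigma^2x)=h_s(\kappa)\,h_{\tilde s}(x),\qquad
\tilde s=\frac{s\sigma^2}{1+s\kappa}.
\]
So Lemma~\ref{lem:2}, applied at $\tilde s$, gives
$g_s(\kappa\bb 1+\sigma^2\bb W)\to\int h_s\,d\mu^0$ in $L^1$. By points 2 and 3 of
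Lemma~\ref{lem:1},
\begin{equation}\label{eq:noise}
\E\big|g_s(\bb J^0)-g_s(\kappa\bb 1+\sigma^2\bb W)\big|
\le2s\sqrt{\frac{\alpha_N(1+\alpha_N)}M}+s|\kappa_N-\kappa|\longrightarrow0 .
\end{equation}
Thus $\int h_s\,d\mu_N^0=g_s(\bb J^0)\to\int h_s\,d\mu^0$ in $L^1$, for every $s>0$.

\item \emph{The trace converges almost surely.} We use the bounded differences inequality
\cite{McD}: if a function $F$ of $N$ independent variables changes by at most $b$ when any one of
them is changed, then $\mathbb P(|F-\E F|\ge\varepsilon)\le2e^{-2\varepsilon^2/(Nb^2)}$. Take as
$i$-th variable the data $(\zeta_i^\mu,\chi_i^{\mu,A})_{\mu,A}$ of neuron $i$. Changing them alters
only row $i$ and column $i$ of $\bb J^0$, a perturbation of rank at most two. By
Lemma~\ref{lem:1} we may take $b=2/N$ for $F=g_s(\bb J^0)$, and the resulting bound
$2e^{-N\varepsilon^2/2}$ is summable. By Borel--Cantelli, on an event of probability one,
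\begin{equation}\label{eq:as}
\int h_s\,d\mu_N^0\longrightarrow\int h_s\,d\mu^0\qquad\text{for all rational }s>0 .
\end{equation}
We work on this event from now on.

\item \emph{The spectra converge.} Let $V$ be the closed linear span of $1$ and of the $h_s$, with
$s>0$ rational, in the space $C[0,\infty]$ of continuous functions on the compactified half-line.
The identity $(s-s')h_sh_{s'}=sh_s-s'h_{s'}$ puts $h_sh_{s'}$ in $V$ for $s\ne s'$, and the uniform
limit $s'\to s$ puts $h_s^2$ in $V$. So $V$ is an algebra. It contains the constants and $h_1$
separates points, hence $V=C[0,\infty]$ by Stone--Weierstrass. As $\mu_N^0$ and $\mu^0$ are
probability measures on $[0,\infty)$, the convergence \eqref{eq:as} extends to every function
in $V$.

Now let $t\ge0$ and let $\varphi$ be continuous with compact support in $\mathbb R$. Then
$\varphi\circ f_t\in C[0,\infty]$, and point 1 of Lemma~\ref{lem:1} gives
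\[
\int\varphi\,d\mu_N^t=\int\varphi\circ f_t\,d\mu_N^0
\longrightarrow\int\varphi\circ f_t\,d\mu^0=\int\varphi\,d\mu^t .
\]
Since $\mu^t$ is a probability measure, this is weak convergence. The case $t=0$ is the first
statement of the theorem.

\item \emph{The density.} The map $f_t$ sends the atom at $\kappa$ to $f_t(\kappa)$. In the bulk,
put $\lambda=f_t(x)$ and $w=1+t(1-\lambda)>0$. Then $x=\lambda/w$ and
\[
dx=\frac{1+t}{w^2}\,d\lambda,\qquad
x-a=\frac{(1+ta)\,(\lambda-f_t(a))}{w}\quad\text{for every }a\ge0 .
\]
Substituting these in $d\mu_{\rm MP}(x)$, with $a=\lambda_-^0,\lambda_+^0,\kappa$, turns
\eqref{eq:MP} into \eqref{eq:bulk}. \qed
\end{enumerate}

\begin{Rmk}
One may also send $N\to\infty$ first. At fixed $M$, the bound in \eqref{eq:noise} and step 2 give,
almost surely, $\limsup_N|g_s(\bb J^0)-\int h_s\,d\mu^0|\le2s\sqrt{\alpha(1+\alpha)/M}$. The uniform
approximation of step 3 then yields
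$\lim_M\limsup_N|\int\varphi\,d\mu_N^t-\int\varphi\,d\mu^t|=0$ for the same $\varphi$ and $t$.
\end{Rmk}

\section{Proof of Proposition \ref{prop:1}}\label{app:D}

For $t=0$ this is point 2 of Lemma~\ref{lem:1}. For $t>0$ we have $f_t=\frac{1+t}t(1-h_t)$, so
\[
\bb J(t)-f_t(\bb H)=(1+t)\,h_t(\bb J^0)\,(\bb J^0-\bb H)\,h_t(\bb H).
\]
The matrices $h_t(\bb J^0)$ and $h_t(\bb H)$ have operator norm at most one, and the same point
gives the claim. \qed

\end{document}
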